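# On the Power of Shared Optimal Coding for Out-of-Distribution Generalisation

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximal coding rate reduction (MCR²) learns representations by optimising their geometry. Zhou et al. recently combined it with the invariance principle by asking one coding operator to be optimal in all training environments, and showed that a spurious binary feature passes this test. We ask what the test does keep invariant. We answer this for one-hot encodings of discrete features with independent within-class variation, allowing any number of classes and noisy labels. At fine precision every feature passes, and we determine the sharp threshold. At coarse precision, with enough variation, the test fixes one number for each group of feature values with a common posterior: the share of dimensions that an optimal code spends on the group. This number is enough for out-of-distribution (OOD) generalisation. In any mixture family with a fixed label prior, almost every pair of training environments rejects all unstable features. A source-optimal classifier on any remaining feature has the same risk throughout the family, including under correlation reversal.

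## 1 Introduction

An interpretable learning objective is most useful when we can say what it guarantees. MCR² (Yu et al., 2020) comes with guarantees about geometry: under suitable conditions, its optimisers place the classes in orthogonal subspaces and preserve variation inside each (Chan et al., 2022; Wang et al., 2024). Much less is known about prediction in a changed environment.

Zhou et al. (2026a) studied this question through invariant coding rate reduction (ICR²). Where invariant risk minimisation (IRM; Arjovsky et al., 2019) asks for a shared optimal classifier, ICR² asks for a shared optimal coding operator. Their Theorem 4.1 shows that a two-dimensional encoding of a spurious bit satisfies this constraint in every environment of their model. They conclude that shared coding optimality does not ensure stable prediction.

For IRM, the invariant quantity is known: with the usual losses, it is the conditional mean of the label. *What is the corresponding quantity for ICR²?* The two-dimensional example cannot reveal it, because the operator there only chooses the angle between two codes. Once the representation carries within-class variation, the operator also chooses how many dimensions each feature value receives. We show that this choice records how reliable the value is.

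Our contributions are as follows.

- **At fine precision, ICR² accepts every discrete feature.** We find the optimal coding value for arbitrary label distributions, up to an error that vanishes as the variation grows. The identity operator is optimal whenever every code has probability at least $\lambda_\star\epsilon^2/d$, where $d$ is the dimension, $\epsilon$ the precision and $\lambda_\star\approx2.1626$. No smaller constant works.
- **At coarse precision, ICR² keeps a dimension share invariant.** If this explicit share agrees across environments, the violation of the constraint tends to zero. Otherwise it is a constant fraction of the objective.
- **This invariance gives an OOD guarantee from two environments.** For almost every training pair in a mixture family, only features that are stable over the whole family remain feasible. In the model of Zhou et al., any two distinct mismatch probabilities in $(0,1/2)$ suffice. A single bit of variation already exposes their spurious feature at a suitable precision.

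We use the objective, operator domain and constraint of Zhou et al. unchanged. Our additional assumptions concern the encoder class and the precision.

## 2 Method

### 2.1 The coding objective and the shared-optimality constraint

Let $\mathcal X$ be a finite input space with labels in $\{1,\dots,K\}$. An environment $e$ is a law $P_e$ of $(X,Y)$ that gives positive probability to each input and each label. Write $p_y^e=P_e(Y=y)$. For a unit-norm encoder $f$ into $\mathbb R^d$, let $M_{e,y}=\mathbb E_e[ff^\top\mid Y=y]$ and $M_e=\sum_yp^e_yM_{e,y}$. The objective is

$$
J_e(f)=\tfrac12\log\det(I+aM_e)-\tfrac12\sum_yp_y^e\log\det(I+aM_{e,y}),\qquad a=d/\epsilon^2 .
$$

An operator $D\in\mathbb R^{d\times d}$ is *admissible* if $Df$ has unit norm on every input. ICR² maximises a positively weighted average of $J_e(Df)$ over finitely many training environments. Its constraint is that $D$ maximises $J_e(\,\cdot\,f)$ among admissible operators in each of them.

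### 2.2 Features with within-class variation

**Encoders.** A *feature* is a map $h:\mathcal X\to\{1,\dots,n\}$, and its *values* are the elements of $h(\mathcal X)$. Let $U$ be uniform on $\{1,\dots,m\}$ and independent of $(X,Y)$. It may be an observed nuisance or noise generated by the learner. For $d\ge nm$, define

$$
f_{h,m}(x,u)=b_{(h(x),u)},
$$

where the $b_{(s,u)}$ are distinct standard basis vectors. An admissible operator replaces these codes by arbitrary unit vectors.

Put $\beta=a/m$. In statements about large $m$, we hold $\beta$ and the environments fixed. When $d=nm$, this means holding $\epsilon$ fixed.

**Violation.** We measure the failure of the constraint by

$$
V_m(h)=\min_D\max_e\Big[\max_AJ_e(Af_{h,m})-J_e(Df_{h,m})\Big],
$$

where $D$ and $A$ are admissible and $e$ ranges over the training environments. The feature is *feasible* for ICR² exactly when $V_m(h)=0$.

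**Loads and cells.** For a value, or a set of values, $B$, define its *load* and *ratio vector* by

$$
\lambda_e(B)=\beta P_e(B),\qquad \ell_e(B)=\Big(\frac{P_e(B\mid Y=y)}{P_e(B)}\Big)_{y}.
$$

The ratio vector is the posterior divided by the prior, so $\sum_yp^e_y\ell_y=1$. We call $B$ *informative* in $e$ if $\ell_e(B)$ is not the all-ones vector. A *cell* is a maximal set of values that have the same posterior as one another in each training environment.

**The two-bit model.** In the model of Zhou et al., $Y$ is a uniform bit and $X=(C,S)$. Here $C=Y$, and $S$ is $Y$ flipped independently with probability $\delta_e$. Their spurious encoder is $f_{S,1}$ with $d=2$.

## 3 Shared optimal coding accepts every feature at fine precision

We first solve the inner optimisation in one environment. A direction carrying load $t$ with ratio vector $\ell$ contributes

$$
\varphi_\ell(t)=\log(1+t)-\sum_yp_y\log(1+\ell_yt)
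$$

to $2J_e$. Define

$$
\eta(t)=\log(1+t)-\frac t{1+t},
$$

and let $\lambda_\star\approx2.1626$ be the positive solution of $\eta(t)=t^2/(1+t)^2$.

**Lemma 3.1 (Each posterior has a preferred load).** *Let $\ell$ be informative.*

1. *The ratio $\varphi_\ell(t)/t$ has a unique maximiser $\tau(\ell)$ on $(0,\infty)$. It is the unique positive root of*
$$\eta(t)=\sum_yp_y\eta(\ell_yt),\tag{1}$$
*and $1/\max_y\ell_y<\tau(\ell)\le\lambda_\star$.*
2. *Let $\widehat\varphi_\ell(t)$ equal $t\varphi_\ell(\tau)/\tau$ for $t\le\tau$ and $\varphi_\ell(t)$ for $t\ge\tau$. Then $\widehat\varphi_\ell$ is a differentiable concave majorant of $\varphi_\ell$.*
3. *For two balanced classes and $\ell=(1+x,1-x)$, the load $\tau$ is strictly increasing in $|x|$.*

For uninformative $\ell$ we have $\varphi_\ell=0$ and set $\widehat\varphi_\ell=0$. We abbreviate $\tau(\ell_e(B))$ to $\tau_e(B)$.

**Proposition 3.2 (The optimal coding value).** *For every $m$ and every admissible $D$,*

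$$
2J_e(Df_{h,m})\le m\sum_s\widehat\varphi_{\ell_e(s)}\big(\lambda_e(s)\big).\tag{2}
$$

*The maximum of the left side over $D$ is within $O(1/m)$ of the right side.*

A value whose load exceeds $\tau$ keeps its $m$ codes orthogonal. A lighter value packs them into fewer dimensions until each dimension carries load about $\tau$. Since $\tau\le\lambda_\star$ for every posterior, the labels stop affecting this choice once all loads are large.

**Theorem 3.3 (Sharp threshold for an inactive constraint).** *If $\lambda_e(s)\ge\lambda_\star$ for every value and every training environment, then the identity is a shared optimal operator.*

*Conversely, for each $0<\lambda<\lambda_\star$ there are a feature, two environments and $c>0$ such that all loads equal $\lambda$ and $V_m(h)\ge cm$ for all large $m$.*

**Meaning and scope.** The first assertion makes no assumption on how the feature relates to the label. For example, take $d=128$ and $\epsilon=1$, as in the Waterbirds experiment of Zhou et al., and $m=1$. Then ICR² accepts every one-hot feature whose values each have probability at least $1.7\%$.

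## 4 Shared optimal coding identifies stable features at coarse precision

### 4.1 The invariant quantity

For a cell $B$ that is informative in $e$, define its *dimension share* by

$$
\theta_e(B)=\min\Big\{1,\frac{\lambda_e(B)}{\tau_e(B)}\Big\}.
$$

We use the following condition.

**(H)** Every cell with more than one value satisfies $\lambda_e(B)\le\tau_e(B)$ wherever it is informative.

Condition (H) holds at every precision if the cells are single values. It holds for every feature if $\beta\le1$, since Lemma 3.1 then gives $\lambda_e(B)\le1/\max_y\ell_y<\tau_e(B)$.

**Theorem 4.1 (What shared optimal coding keeps invariant).** *Assume (H).*

1. *If each cell has the same dimension share in all training environments where it is informative, then $V_m(h)=O(1/m)$.*
2. *Otherwise there is $c>0$ such that $V_m(h)\ge cm$ for all large $m$.*

The objective is $O(m)$, so the rejection in the second case survives a small relative tolerance in the constraint.

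To compare with IRM, take two balanced classes, $\beta\le1$ and an informative cell of fixed probability. By Lemma 3.1, its share is invariant exactly when $|2P_e(Y=1\mid B)-1|$ is. In this case ICR² tests the IRM condition up to a reversal of the labels.

### 4.2 Two environments suffice

A cell has $K$ class-conditional probabilities, and Theorem 4.1 constrains only one function of them. However, the level sets of this function contain no line segment. This gives the following guarantee.

A *mixture family* is a family of environments $P_\xi$ with a fixed label prior, where $\xi$ ranges over an open convex set $\Xi\subset\mathbb R^k$ and $P_\xi(x,y)$ is affine in $\xi$. Examples include the two-bit model and arbitrary reweightings of subgroups within each class.

Call two values of $h$ *equivalent* if they have the same posterior for every $\xi$. Call $h$ *stable* if $P_\xi(B\mid Y=y)$ does not depend on $\xi$, for every equivalence class $B$ and label $y$.

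**Theorem 4.2 (OOD generalisation from two environments).** *Fix a mixture family and $0<\beta\le1$. For Lebesgue-almost every training pair $(\xi_1,\xi_2)\in\Xi^2$, there are $c>0$ and $m_0$ such that the following hold for all $m\ge m_0$ and all features $h$.*

1. *If $h$ is not stable, then $V_m(h)\ge cm$.*
2. *If $h$ is stable, then $V_m(h)=O(1/m)$, and merging its equivalent values gives an exactly feasible feature.*
3. *If $h$ is feasible, every source-optimal classifier on $f_{h,m}$ has the same risk in all environments of the family, and is Bayes optimal for this representation in each. A source-optimal classifier on $Df_{h,m}$, with $D$ a shared optimal operator, has this risk up to $o(1)$ as $m\to\infty$, uniformly in $\xi$.*

Zhou et al. (2026a, Section 5) identify class-conditional stability as a condition that would control the target risk. Theorem 4.2 derives it from their own constraint, for the merged feature and for targets anywhere in the family. In their model, no genericity assumption is needed.

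**Corollary 4.3 (Correlation reversal no longer causes failure).** *In the two-bit model, let $0<\delta_1<\delta_2<1/2$ and $\beta\le1$. For all large $m$, every feasible feature with positive objective determines $Y$. Its source-optimal classifier has zero risk for every $\delta_{\mathrm{te}}\in[0,1]$. The feature $C$ is feasible.*

The corollary does not assume that the feature is close to maximising the outer objective.

### 4.3 One bit of variation is enough to expose the spurious feature

The effect is already present in the smallest extension of the original example, which we solve exactly.

**Proposition 4.4 (Exact optimal operators for $m=2$).** *In the two-bit model, take $f_{S,2}$ with $d=4$. Suppose $q=(1-2\delta)^2>0$, and put*

$$
q_\star(\epsilon)=\frac{2(2-\epsilon^4)(1+\epsilon^2)^2}{(2+\epsilon^2)^2}.
$$

*If $q<q_\star$, the optimal operators are exactly the orthogonal matrices. If $q>q_\star$, they are exactly those that send the two codes of each value to a single line, with the two lines orthogonal.*

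The function $q_\star$ takes every value in $(0,1)$. Hence any two distinct mismatch probabilities below $1/2$ make $f_{S,2}$ infeasible at some precision. At $\epsilon=1$ we have $q_\star=8/9$, so the environments $\delta=0.01$ and $\delta=0.05$ have no common optimal operator.

## 5 Discussion and scope

**Why must the encoder retain the variation?** An encoder that discards enough of $U$ raises its loads above $\lambda_\star$ and becomes feasible by Theorem 3.3. Our guarantee therefore concerns learning $h$ with $m$ prescribed. It does not apply to ICR² over all unit-norm encoders, and it is consistent with the counterexample of Zhou et al.

**Is coarse precision an unusual regime?** The condition $\beta\le1$ reads $a\le m$. Zhou et al. (2026b) train with $d=512$ and $a=3\sqrt K$. For ten classes, these values satisfy the condition with $m=10$ and up to 51 feature values.

**What remains open?** Our results concern population objectives, finite input spaces and global optimisation. We give no explicit bounds on $c$ and $m_0$, which depend on the environments. Theorem 4.1 also leaves out intermediate precisions at which (H) fails.

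## 6 Conclusion

For discrete features with enough within-class variation, shared optimal coding tests whether environments agree on how many dimensions each cell should receive. At fine precision they always agree. At coarse precision, agreement between two generic environments forces stability over a whole mixture family.

## Reproducibility statement

All results are theoretical and are proved in Appendix B. No proof relies on numerical computation.

## References

- M. Arjovsky, L. Bottou, I. Gulrajani and D. Lopez-Paz. Invariant risk minimization. arXiv:1907.02893, 2019.
- K. H. R. Chan, Y. Yu, C. You, H. Qi, J. Wright and Y. Ma. ReduNet: A white-box deep network from the principle of maximizing rate reduction. *JMLR*, 2022.
- M. Fiedler. Bounds for the determinant of the sum of Hermitian matrices. *Proc. Amer. Math. Soc.*, 1971.
- M. Gong, K. Zhang, T. Liu, D. Tao, C. Glymour and B. Schölkopf. Domain adaptation with conditional transferable components. *ICML*, 2016.
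- V. K. Goyal, J. Kovačević and J. A. Kelner. Quantized frame expansions with erasures. *Appl. Comput. Harmon. Anal.*, 2001.
- P. Kamath, A. Tangella, D. J. Sutherland and N. Srebro. Does invariant risk minimization capture invariance? *AISTATS*, 2021.
- R. S. Kennedy. *Fading Dispersive Communication Channels*. Wiley, 1969.
- E. Rosenfeld, P. Ravikumar and A. Risteski. The risks of invariant risk minimization. *ICLR*, 2021.
- P. Wang, H. Liu, D. Pai, Y. Yu, Z. Zhu, Q. Qu and Y. Ma. A global geometric analysis of maximal coding rate reduction. *ICML*, 2024.
- P. Wang, P. Chen, H. Liu and R. Jiang. A local geometric analysis of maximal coding rate reduction via error bounds. arXiv:2610.05072, 2026.
- Y. Yu, K. H. R. Chan, C. You, C. Song and Y. Ma. Learning diverse and discriminative representations via the principle of maximal coding rate reduction. *NeurIPS*, 2020.
- M. Zhou, G. Bi, V. Lanfranchi and P. Yang. On the limits of maximal coding rate reduction for out-of-distribution generalisation. arXiv:2609.21001, 2026a.
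- M. Zhou, V. Lanfranchi and P. Yang. Elastic coding: Robust maximal coding rate reduction under label noise. arXiv:2612.02328, 2026b.

## Appendix overview

Appendix A discusses earlier work. Appendices B.1 and B.2 treat a single environment. Appendix B.3 proves the invariance criterion, and B.4–B.6 derive the threshold and the OOD guarantees. Appendix B.7 solves the one-bit example.

## A Related work

### A.1 Optimal coding geometry

Yu et al. (2020) and Chan et al. (2022) describe the optimisers of MCR² under rank constraints. Wang et al. (2024, 2026) analyse a regularised version. These results assign each code to one class. The function $\varphi_\ell$ for a deterministic label comes from this line of work, as does the strategy of reducing the objective to scalar functions of eigenvalues. Zhou et al. (2026b) evaluate the objective under label noise for fixed orthogonal features. Proposition 3.2 allows an arbitrary posterior at each code and optimises over all geometries.

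Its main tool, Lemma B.1, is a determinant bound in the tradition of Fiedler (1971). We prove the form with a remainder that we need, and claim no priority for its leading term. The existence of a best energy per dimension has a classical analogue in optimal diversity for fading channels (Kennedy, 1969).

### A.2 Invariance and OOD generalisation

ICR² and its operator domain are due to Zhou et al. (2026a). Their two-code theorem is the only earlier result on this constraint known to us. Arjovsky et al. (2019) identify the invariant of IRM, while Rosenfeld et al. (2021) and Kamath et al. (2021) study its limitations. We take from Kamath et al. the idea of passing from two generic environments to an analytic family. What is needed here in addition is the invariant itself, and the fact that it is constant on no segment. Class-conditional invariance is an established aim in domain adaptation (Gong et al., 2016).

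## B Proofs of the main results

Throughout, $\mathbb E$ applied to a function of $\ell$ denotes the average over $y$ with weights $p_y$.

### B.1 The preferred load

*Proof of Lemma 3.1.* Write $\varphi=\varphi_\ell$ and $\rho=\rho(t)=t/(1+t)$.

**Step 1: The shape of $\eta$.** Since $\eta''(t)=(1-t)/(1+t)^3$, the function $\eta$ is strictly convex on $[0,1]$ and strictly concave afterwards. The function $t\eta'-\eta$ has derivative $t\eta''$, so it rises from zero and then falls to $-\infty$. Hence $\eta(t)/t$ increases strictly up to $\lambda_\star$ and decreases strictly after it.

**Step 2: The shape of $\varphi$.** Jensen's inequality gives, for $t>0$,
$$\varphi'(t)=\frac1{1+t}-\mathbb E\frac{\ell}{1+\ell t}>0 .$$
Also $\varphi(0)=\varphi'(0)=0$, and
$$
(1+t)^2\varphi''(t)=\mathbb E\Big(\frac{\ell}{1+(\ell-1)\rho}\Big)^2-1 .
$$
The right side is strictly convex in $\rho\in[0,1)$. It is positive at $0$ and tends to $\sum_{y:\ell_y>0}p_y-1\le0$ as $\rho\to1$. So $\varphi''$ is positive up to some $t_0\in(0,\infty]$ and negative afterwards.

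**Step 3: The root and the majorant.** Put
$$\omega(t)=\varphi(t)-t\varphi'(t)=\eta(t)-\mathbb E\,\eta(\ell t).$$
Then $\omega(0)=0$ and $\omega'=-t\varphi''$. Strict convexity of $\eta$ on $[0,1]$ gives $\omega(t)<0$ for $0<t\le1/\max_y\ell_y$. Step 1 gives $\eta(\ell_y\lambda_\star)\le\ell_y\eta(\lambda_\star)$, so $\omega(\lambda_\star)\ge0$.

Thus $\omega$ has exactly one positive zero $\tau$. It satisfies the stated bounds, $\tau>t_0$ and $\omega'(\tau)>0$. Part 1 follows from $(\varphi/t)'=-\omega/t^2$. Part 2 follows because $\varphi'(\tau)=\varphi(\tau)/\tau$ and $\varphi$ is strictly concave beyond $t_0$.

**Step 4: Two balanced classes.** Here $\varphi=-\frac12\log(1-x^2\rho^2)$. With $w=x^2\rho^2/(1-x^2\rho^2)$,
$$
\frac{t\varphi'(t)}{\varphi(t)}=2(1-\rho)\frac{w}{\log(1+w)} .
$$
For fixed $t$, this increases strictly with $|x|$. It exceeds one exactly when $t<\tau$, which proves part 3. ∎

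**A bound on the tangent gap.** Fix $\lambda>0$ and put $T=\max\{\lambda,\tau\}$. The tangent line $L$ of $\widehat\varphi$ at $\lambda$ is the tangent of $\varphi$ at $T$. It has positive slope, and $L(0)=\omega(T)\ge0$. The function $g=L-\varphi$ is nonnegative, and $T$ is its only positive zero. Since $\varphi(t)/t\to0$ at both $0$ and $\infty$, for each $\zeta>0$ there is $c_\zeta>0$ with
$$
g(t)\ge c_\zeta t\qquad\text{whenever }t\ge0\text{ and }|t-T|>\zeta.\tag{3}
$$

### B.2 The optimal coding value

**Lemma B.1.** *Let $Z$ have columns $z_i$, and put $G=Z^\top Z$ and $W_t=(I+tZZ^\top)^{-1}$. For any numbers $\ell_i\ge0$,*
$$
\log\det\Big(I+\sum_i\ell_iz_iz_i^\top\Big)\ge\sum_i\big[\log(I+\ell_iG)\big]_{ii}+R,
$$
*where*
$$
R=\sum_{i,j:\ \ell_j<\ell_i}\int_{\ell_j}^{\ell_i}(t-\ell_j)\,(z_i^\top W_tz_j)^2\,dt .
$$

*Proof.* Let $A_t=I+\sum_i\min\{\ell_i,t\}z_iz_i^\top$. Integrating the derivative of $\log\det A_t$ shows that the left side equals
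$$\sum_i\int_0^{\ell_i}z_i^\top A_t^{-1}z_i\,dt .$$
We have $A_t=W_t^{-1}-E_t$, where $E_t=\sum_j(t-\ell_j)_+z_jz_j^\top$. Applying the resolvent identity twice gives
$$
A_t^{-1}=W_t+W_tE_tW_t+W_tE_tA_t^{-1}E_tW_t\succeq W_t+W_tE_tW_t .
$$
The first term contributes $\int_0^{\ell_i}[G(I+tG)^{-1}]_{ii}\,dt=[\log(I+\ell_iG)]_{ii}$ for each $i$. The second contributes $R$. ∎

*Proof of Proposition 3.2.*

**Step 1: Upper bound.** Index the codes by $i=(s,u)$. Let $v_i=Db_i$, and let $\lambda_i$, $\ell_{i,y}$ and $\varphi_i$ be the quantities of the value $s$. Put $z_i=\sqrt{\lambda_i}\,v_i$. Since the code $i$ has probability $P_e(s)/m$,
$$
N_e:=aM_e=ZZ^\top,\qquad aM_{e,y}=\sum_i\ell_{i,y}z_iz_i^\top,\qquad G_{ii}=\lambda_i .
$$
Apply Lemma B.1 to each class, with remainder $R_y$. This gives
$$2J_e(Df_{h,m})\le\sum_i[\varphi_i(G)]_{ii}-\sum_yp_yR_y .$$

Let $L_i$ be the tangent of $\widehat\varphi_i$ at $\lambda_i$, and let $g_i=L_i-\varphi_i\ge0$. As $L_i$ is affine, $[L_i(G)]_{ii}=\widehat\varphi_i(\lambda_i)$. Therefore
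$$
\sum_i\widehat\varphi_i(\lambda_i)-2J_e(Df_{h,m})\ \ge\ \sum_i[g_i(G)]_{ii}+\sum_yp_yR_y .\tag{4}
$$
Every term on the right is nonnegative, which proves (2).

**Step 2: Construction.** Partition the values into sets $B$ on which $\ell_e$ is constant. For this proposition, single values suffice.

For $1\le r\le m$ there are unit vectors $w_1,\dots,w_m\in\mathbb R^r$ with $\sum_uw_uw_u^\top=(m/r)I$. These are the unit-norm tight frames (see Goyal et al., 2001). Give each $B$ such a frame in its own subspace of dimension $r_B$, with the subspaces mutually orthogonal. This is possible since $d\ge nm$. Send $(s,u)$ to $w_u$ for every $s\in B$. The resulting operator has
$$
2J_e=\sum_Br_B\,\varphi_{\ell_e(B)}\big(m\lambda_e(B)/r_B\big).\tag{5}
$$

An uninformative set contributes zero for any $r_B$. For an informative set with load $\lambda$, take $r_B=\lceil m\min\{1,\lambda/\tau\}\rceil$. If $\lambda\ge\tau$, its term is exactly $m\widehat\varphi(\lambda)$. Otherwise its term is $m\lambda\,\varphi(t)/t$ with $t=\tau+O(1/m)$. The derivative of $\varphi(t)/t$ vanishes at $\tau$, so this equals $m\widehat\varphi(\lambda)-O(1/m)$. ∎

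### B.3 The invariance criterion

*Proof of Theorem 4.1.*

**Step 1: Equal shares give a common operator.** Apply construction (5) to the cells, with $r_B=\lceil m\theta(B)\rceil$ for the common share $\theta(B)$. Take $r_B=1$ if $B$ is never informative. This operator does not depend on $e$.

By (H) and the linearity of $\widehat\varphi$ on $[0,\tau]$,
$$\sum_{s\in B}\widehat\varphi(\lambda_e(s))=\widehat\varphi(\lambda_e(B)).$$
So the operator attains (2) up to $O(1/m)$ in every environment. This proves part 1.

For part 2, suppose that along some sequence $m\to\infty$ there are operators within $o(m)$ of optimal in every environment. We must show that the shares agree. By Proposition 3.2, the right side of (4) is $o(m)$ for each $e$.

Write $A\approx A'$ if $\|A-A'\|_F=o(\sqrt m)$. Call a sequence of matrices *bounded* if its operator norms are bounded. Multiplication by bounded matrices preserves $\approx$. Let $D_B$ collect the columns $v_i$ of the cell $B$, and let $\lambda_{\min}>0$ be the smallest load of any value in any training environment. Then $\|D_B\|_F=O(\sqrt m)$ and
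$$
D_BD_B^\top\preceq N_e/\lambda_{\min}.\tag{6}
$$

**Step 2: Informative codes are approximate eigenvectors.** Let $B$ be informative in $e$. By (H), the number $\max\{\lambda_e(s),\tau_e(B)\}$ is the same for all $s\in B$. It equals
$$T_e(B):=\lambda_e(B)/\theta_e(B).$$
Let $\Pi$ be the spectral projector of $N_e$ onto $[T_e(B)-\zeta,T_e(B)+\zeta]$. For any function $F$, we have $GF(G)=Z^\top F(N_e)Z$. Hence (3) gives, for each code $i$ of $B$,
$$
[g_i(G)]_{ii}\ge c_\zeta\lambda_i\|(I-\Pi)v_i\|^2 .
$$
Thus $\Pi D_B\approx D_B$ for every fixed $\zeta$, and therefore also for some sequence $\zeta_m\to0$. Denote the resulting projector by $\Pi_{e,B}$. Using (6),
$$
\Pi_{e,B}D_B\approx D_B,\qquad \Pi_{e,B}D_{B'}\text{ is bounded for every cell }B'.\tag{7}
$$

**Step 3: Cells with different posteriors are approximately orthogonal.** We claim that
$$
D_{B'}^\top\Pi_{e,B}D_B\approx0\qquad\text{whenever }B\text{ is informative in }e\text{ and }B'\ne B.\tag{8}
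$$
First suppose that the ratio vectors of $B$ and $B'$ in $e$ differ at some label $y$. Since $R_y=o(m)$, there is $t=t_m$ in the upper half of the interval between these two ratios such that $D_{B'}^\top W_tD_B\approx0$.

This $t$ is bounded away from zero and infinity, so $D_{B'}^\top W_t$ is bounded by (6). With $\Pi=\Pi_{e,B}$, relation (7) gives $D_{B'}^\top W_t\Pi D_B\approx0$. Moreover,
$$
D_{B'}^\top W_t\Pi D_B=(\Pi D_{B'})^\top(W_t\Pi)D_B\approx\frac{D_{B'}^\top\Pi D_B}{1+tT_e(B)},
$$
because $W_t\Pi-\Pi/(1+tT_e(B))$ tends to zero in operator norm. This proves (8) in this case.

**Step 4: Orthogonality transfers between environments.** Now suppose that $B$ and $B'$ have the same posterior in $e$. Both are then informative in $e$. The matrices $Q=\Pi_{e,B}D_B$ and $Q'=\Pi_{e,B'}D_{B'}$ are bounded, with $Q\approx D_B$ and $Q'\approx D_{B'}$.

Being distinct cells, $B$ and $B'$ have different posteriors in some environment $e'$, and at least one is informative there. If $B$ is, then (7) and Step 3 give
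$$
Q'^\top Q\approx Q'^\top\Pi_{e',B}D_B\approx D_{B'}^\top\Pi_{e',B}D_B\approx0 .
$$
If $B'$ is, exchanging their roles gives the same conclusion. Finally, $D_{B'}^\top Q\approx Q'^\top Q\approx0$, which completes the proof of (8).

**Step 5: Compare two environments.** Let $B$ be informative in $e$ and $e'$. Put $\Pi=\Pi_{e,B}$ and $\Gamma_e=(\Pi D_B)^\top(\Pi D_B)$. Write $i\in B$ for the codes of $B$. Step 2 gives
$$
\sum_{i\in B}\lambda_{e',i}\,v_i^\top\Pi N_e\Pi v_i=m\,T_e(B)\lambda_{e'}(B)+o(m).
$$
Expand $N_e=\sum_j\lambda_{e,j}v_jv_j^\top$ on the left. By (8), the codes $j\notin B$ contribute $o(m)$. Hence
$$
\sum_{i,j\in B}\lambda_{e',i}\lambda_{e,j}(\Gamma_e)_{ij}^2=m\,T_e(B)\lambda_{e'}(B)+o(m).
$$
By (7), $\Gamma_e\approx\Gamma_{e'}$. Both matrices are symmetric and have Frobenius norm $O(\sqrt m)$. So exchanging $e$ and $e'$ changes the left side by $o(m)$. It follows that $T_e(B)\lambda_{e'}(B)=T_{e'}(B)\lambda_e(B)$, which says that $\theta_e(B)=\theta_{e'}(B)$.

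Unequal shares therefore force $\liminf_mV_m(h)/m>0$. ∎

### B.4 The sharp threshold

*Proof of Theorem 3.3.*

**Step 1: Large loads.** If all loads are at least $\lambda_\star$, then $\widehat\varphi=\varphi$ at each load by Lemma 3.1. The identity operator attains (2) in every environment.

**Step 2: Sharpness.** Fix $\lambda<\lambda_\star$ and choose $K\ge3$ with $(1-1/K)\lambda_\star>\lambda$. Let $Y$ be uniform, $\mathcal X=\{1,\dots,K\}$, $h(x)=x$ and $\beta=K\lambda$. In environment 1, let $X=Y$. In environment 2, let $X$ be uniform on the other $K-1$ labels. All loads equal $\lambda$, and all cells are single values.

Equation (1) becomes
$$
\frac{\eta(\tau_e)}{\tau_e}=\frac{\eta(k_e\tau_e)}{k_e\tau_e},\qquad k_1=K,\quad k_2=\frac K{K-1}.
$$
By the shape of $\eta(t)/t$, we have $\tau_e<\lambda_\star<k_e\tau_e$, so $\tau_2>\lambda$. This function takes each value at most twice and $k_1\ne k_2$, so $\tau_1\ne\tau_2$. Thus $\theta_2=\lambda/\tau_2<1$ differs from $\theta_1$, and Theorem 4.1 applies. ∎

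### B.5 Generalisation over a mixture family

*Proof of Theorem 4.2.* We identify a set of values with the corresponding subset of $\mathcal X$. Since $\beta\le1$, condition (H) holds and $\theta=\lambda/\tau$ for every informative set.

**Step 1: The share is constant on no segment.** Let $B\subseteq\mathcal X$ be informative along a segment of $\Xi$ with parameter $\sigma$. Suppose that the vector $(P_\xi(B\mid Y=y))_y$ varies along the segment while the share has a constant value $\theta$. Define
$$
u_y(\sigma)=1+\frac\beta\theta P_{\xi(\sigma)}(B\mid Y=y),\qquad \bar u=\sum_yp_yu_y .
$$
These functions are affine and positive on the segment, with $u_y=1+\ell_y\tau$ and $\bar u=1+\tau$. Equation (1) reads
$$\log\bar u+\frac1{\bar u}=\sum_yp_y\Big(\log u_y+\frac1{u_y}\Big).$$
Differentiating gives an identity of rational functions of $\sigma$:
$$
\frac{\bar u'}{\bar u}-\frac{\bar u'}{\bar u^2}=\sum_yp_y\Big(\frac{u_y'}{u_y}-\frac{u_y'}{u_y^2}\Big).
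$$

Some $u_y$ is nonconstant. Let $\sigma_0\in\mathbb R$ be its zero. The residue of the right side at $\sigma_0$ is the total prior of the labels with $u_y(\sigma_0)=0$, which is positive. The residue of the left side is $0$ or $1$. Hence every $u_y$ vanishes at $\sigma_0$.

We may therefore write $u_y=\gamma_y(\sigma-\sigma_0)$, where the $\gamma_y$ are nonzero and have a common sign. Comparing the double poles gives
$$
\frac1{\sum_yp_y\gamma_y}=\sum_y\frac{p_y}{\gamma_y}.
$$
Equality of the arithmetic and harmonic means forces all $\gamma_y$ to be equal. Then $B$ is uninformative, a contradiction.

**Step 2: Remove a null set of training pairs.** For two nonempty subsets of $\mathcal X$, equality of their posteriors is a polynomial condition on $\xi$. It holds either everywhere or on a null set. Discard all pairs with a coordinate in one of these finitely many null sets. The training cells of every feature are then its equivalence classes. Taking one subset to be $\mathcal X$ shows that a set informative for some $\xi$ is informative in both training environments.

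Now let $B$ be informative for some $\xi$, with nonconstant class-conditional probabilities. Since $\omega'(\tau)>0$, the implicit function theorem shows that $\theta_\xi(B)$ is real analytic on the open set where $B$ is informative. By Step 1, it is constant on no ball. Its level sets are therefore null. By Fubini's theorem, the pairs with $\theta_{\xi_1}(B)=\theta_{\xi_2}(B)$ form a null set. Discard these too, for each such $B$.

**Step 3: Unstable and stable features.** If $h$ is unstable, some cell has nonconstant class-conditional probabilities. These probabilities sum to one over the cells, so at least two cells have this property. At most one cell is never informative. Thus some informative cell has unequal shares, and Theorem 4.1 gives part 1. There are finitely many features, so $c$ and $m_0$ can be chosen uniformly.

If $h$ is stable, its shares agree and $V_m(h)=O(1/m)$. The merged feature has the same joint law with $Y$ in both environments, so its two operator objectives coincide. This proves part 2.

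**Step 4: Prediction from the encoder.** A feasible feature is stable by part 1. The posterior of each value is then that of its cell and does not depend on $\xi$. A source-optimal classifier maximises this posterior at every code. It is therefore Bayes optimal in every environment, with risk
$$
\sum_BP_\xi(B)\big(1-\max_yP_\xi(Y=y\mid B)\big),
$$
which does not depend on $\xi$.

**Step 5: Prediction after the operator.** Consider any sequence of shared optimal operators with $m\to\infty$. Let $B$ be an informative cell and $\Pi=\Pi_{e,B}$. Suppose that a column $v_i$ of $D_B$ is also a column of $D_{B'}$ for some $B'\ne B$. It contributes at least
$$1-\|\Pi v_i\|^2+\|\Pi v_i\|^4\ge\tfrac34$$
to $\|(I-\Pi)D_B\|_F^2+\|D_{B'}^\top\Pi D_B\|_F^2$. By (7) and (8), there are only $o(m)$ such columns.

Give each output vector the Bayes label of a cell that uses it, preferring the uninformative cell if there is one. This rule is Bayes optimal at all but $o(m)$ pairs $(s,u)$. Hence every source-optimal classifier on $Df_{h,m}$ has excess source risk $o(1)$ over the Bayes risk of $h$.

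Since the posterior is invariant, its excess risk under any $P_\xi$ is at most its excess source risk divided by $\min_xP_{\mathrm{tr}}(x)$. Here $P_{\mathrm{tr}}$ is the source mixture. This proves part 3. ∎

### B.6 The two-bit model

*Proof of Corollary 4.3.* The cells of a feature partition the four inputs.

Suppose first that one cell is a single input. Its posterior is deterministic and the same in both environments, but its probability, $\delta_e/2$ or $(1-\delta_e)/2$, changes. Its shares therefore differ.

Otherwise the partition is trivial or is given by $C$, $S$ or $C\oplus S$. For $S$, each cell has probability $1/2$ and $|x|=1-2\delta_e$, so its shares differ by Lemma 3.1. For the trivial partition and for $C\oplus S$, every value is uninformative and the objective is zero.

By Theorem 4.1, for large $m$ only the partition by $C$ can be feasible with positive objective. Such a feature determines $Y$. All four inputs have positive source probability, so a source-optimal classifier is correct on each of them. Finally, the law of $(C,Y)$ does not depend on $e$, so $C$ is feasible. ∎

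### B.7 One bit of variation

*Proof of Proposition 4.4.* Every load equals $\lambda=\epsilon^{-2}$. Put $x=1-2\delta$, so that $\varphi(t)=-\frac12\log(1-q\rho(t)^2)$. Let $Z_s$ contain the two columns $z_i$ of the value $s$. In this proof, write $N_s=Z_sZ_s^\top$, $G_s=Z_s^\top Z_s$ and $W=(I+N_0+N_1)^{-1}$.

**Step 1: The two values use orthogonal subspaces.** The scaled class moments are $N_0+N_1\pm x(N_0-N_1)$. Thus
$$2J=-\tfrac12\sum_j\log(1-q\kappa_j^2),$$
where the $\kappa_j$ are the eigenvalues of $W^{1/2}(N_0-N_1)W^{1/2}$. By Weyl's monotonicity theorem, the positive $\kappa_j$ are bounded, in order, by the eigenvalues of
$$
Z_0^\top WZ_0\preceq Z_0^\top(I+N_0)^{-1}Z_0=\rho(G_0).\tag{9}
$$
The moduli of the negative ones are bounded in the same way by those of $\rho(G_1)$. Hence
$$2J\le\operatorname{tr}\varphi(G_0)+\operatorname{tr}\varphi(G_1),$$
with equality if $Z_1^\top Z_0=0$.

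Conversely, equality forces equality in (9). Since $(I+N_0)^{-1}-W\succeq0$, this gives
$$
0=\big((I+N_0)^{-1}-W\big)Z_0=WN_1Z_0(I+G_0)^{-1},
$$
so $Z_1^\top Z_0=0$. Any two blocks can be placed orthogonally in $\mathbb R^4$, so every optimal operator places them in this way.

**Step 2: Each pair is orthogonal or parallel.** Let $\gamma$ be the inner product of the two unit codes of a value, and put
$$w=\frac1{\det(I+G_s)}=\frac1{1+2\lambda+\lambda^2(1-\gamma^2)}.$$
Expanding the $2\times2$ determinants gives
$$
\exp\big(-2\operatorname{tr}\varphi(G_s)\big)=\prod_{\ell=1\pm x}\frac{\det(I+\ell G_s)}{\det(I+G_s)}=\prod_{\ell=1\pm x}\big[\ell^2+(1-\ell)(1+\ell+2\lambda\ell)\,w\big].
$$
The two coefficients of $w$ have opposite signs, so the product is strictly concave in $w$. Its minimum can only occur at $\gamma=0$ or $|\gamma|=1$.

**Step 3: Compare the endpoints.** The product equals $(1-q\rho(\lambda)^2)^2$ at $\gamma=0$ and $1-q\rho(2\lambda)^2$ at $|\gamma|=1$. The first is smaller exactly when
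$$
q<\frac{2\rho(\lambda)^2-\rho(2\lambda)^2}{\rho(\lambda)^4}=q_\star(\epsilon),
$$
and the second is smaller exactly when $q>q_\star(\epsilon)$. ∎
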